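# Harmonic Coins: A Short Proof of $O(\log^* k)$ Leader Election in Asynchronous Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In leader election, each contender must return *win* or *lose*, and only one may win. Consider an asynchronous message-passing system of $n$ processors, fewer than half of which may crash. Alistarh, Gelashvili and Vladu showed that $k$ contenders in such a system can elect a leader in expected $O(\log^* k)$ time with $O(kn)$ expected messages, against a strong adaptive adversary.

This paper gives a short, self-contained proof of their theorem, including linearizability and without knowledge of $k$. The algorithm is a single loop, in which a processor that sees $\ell$ contenders flips a coin of bias $1/\ell$. The analysis has one probabilistic lemma: with constant probability, two rounds take at most $m$ contenders to fewer than $2H_m-1$, where $H_m$ is the $m$th harmonic number. The lemma holds for every $m\ge 1$, and it yields termination and both complexity bounds.

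## 1 Introduction

*Leader election*, or *test-and-set* [AGTV92], asks a group of contenders to single out one of its members. We study it in the asynchronous message-passing model, where any minority of the $n$ processors may crash. The schedule is chosen by a strong adversary, which sees every coin as soon as it is flipped.

The classical solution is a tournament of logarithmic depth [AGTV92]. Alistarh, Gelashvili and Vladu [AGV15] reduced the expected time to $O(\log^* k)$ for $k$ participants, using $O(kn)$ expected messages. Their algorithm eliminates contenders in rounds, by a device they call the *poison pill*. A processor announces itself before it flips a coin. If its flip is unlucky, it announces that too, and it drops out unless every contender it knows of has reported an unlucky flip.

Their analysis bounds the *expected* number of survivors of a round. A processor that sees $\ell$ contenders uses a coin of bias $(\log \ell)/\ell$ and attaches its list of contenders to the outcome. A closure property of these lists gives a tail bound on the number of unlucky survivors. A second estimate counts the lucky ones, for a total of $O(\log^2 k)$. Jensen's inequality iterates this bound down to a constant, and a separate argument handles constantly many contenders. Two further protocols detect the winner and enforce linearizability.

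**Contribution.** We prove the same theorem, in the same model, with a simpler algorithm and analysis (Theorem 3.6). The proof needs no closure property, no tail bound on the number of unlucky survivors, and no Jensen iteration. One estimate serves for every number of contenders from two upwards. The announcement that opens a round also detects the winner and gives linearizability, so the two auxiliary protocols disappear. No result of [AGV15] is assumed.

**Techniques.** The main change is to stop bounding the expected number of survivors. We use bias $1/\ell$, for which that expectation can be linear: if $m\ge2$ processors run in lock-step, then with constant probability they all flip tails and all survive. Such a round is merely wasted, because the number of contenders never grows. It suffices that a round succeeds with constant probability, and this follows from two sums of biases.

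- A processor that flips tails survives only if the round begins with a run of tails whose biases sum to at least $1$. This has probability at most $1/e$.
- The biases of all contenders but the first sum to at most $H_m-1$. So, with probability at least $1/2$, fewer than $2H_m-1$ contenders flip heads.

Since $2H_m-1\le \min\{m,\,1+2\ln m\}$, the same estimate gives a logarithmic drop for large $m$ and a strict drop for small $m$.

The second change is that a processor writes its view back to a majority before acting on it. This takes the place of the attached lists, and it reduces every ordering argument to the intersection of two majorities.

**Related Work.** The closest work is [AGV15], which contains the only earlier proof of the theorem known to us. Our algorithm is a variant of theirs. The poison pill and the use of view size to set the bias are their ideas. So are three observations that we prove again in our setting:

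- the $j$th processor to announce itself sees at least $j$ contenders;
- if everyone is unlucky, the last to say so survives;
- an unlucky survivor forces an initial group of processors to be unlucky.

Following [AGV15], we take the rule that a processor two rounds ahead wins from Saks, Shavit and Woll [SSW91]. Our round $0$ plays the role of the doorway of [AGTV92]. Communication through majorities and writing back before returning are due to Attiya, Bar-Noy and Dolev [ABD95].

Sifting contenders in rounds was introduced by Alistarh and Aspnes [AA11], for weak adversaries in shared memory. In that setting Giakkoupis and Woelfel [GW19] obtained $O(\log^* k)$ steps. Their analysis also fixes a bound on the contention of a round before the round is analyzed. For read/write registers and a strong adversary, $O(\log n)$ steps remains the best known bound [AE26], and our result does not change it.

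## 2 Definitions and Notation

**System Model.** The model is that of [AGV15]. There are $n$ processors with distinct identifiers, connected pairwise by channels that may delay messages but do not corrupt them. At most $\lceil n/2\rceil-1$ processors crash, and their messages may be lost. The others are *non-faulty*: they keep taking steps, and their messages are eventually delivered. They answer requests even if they are not contending or have already returned. An execution is a sequence of atomic actions, and a *history* is a finite prefix of one.

**The Communicate Primitive.** Each processor keeps a set $K$ of *facts*, which is initially empty and only grows. A call to $\mathsf{communicate}$ sends the caller's $K$ to all $n$ processors. Each recipient adds these facts to its own set and replies with that set. The caller adds the replies to $K$, and it returns once more than $n/2$ processors have answered this call.

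A fact is *public* once it lies in the sets of more than $n/2$ processors, crashed or not. A completed call has two effects.

- **Write.** Every fact that the caller knew at the start is public at the end.
- **Read.** Every fact that was public at the start is known to the caller at the end, because any two majorities intersect.

**Adversary.** The adversary schedules all invocations, steps, deliveries and crashes. It knows the entire history, including past coin flips, but not the outcomes of future flips. It lets at most $k\le n$ processors invoke the algorithm, once each. These are the *participants*, and they do not know $k$.

**Complexity Measures.** *Message complexity* is the expected total number of messages, for the worst adversary. To measure time, suppose that messages of non-faulty processors arrive within $t_1$ and that their steps are at most $t_2$ apart. The algorithm knows neither bound. The *time complexity* is $O(T)$ if, for every adversary, the longest duration of a non-faulty participant's operation has expectation $O(T(t_1+t_2))$.

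A $\mathsf{communicate}$ call causes at most $2n$ messages. If the caller is non-faulty, the call returns, because a majority is non-faulty, and it takes time at most $2(t_1+t_2)$. We write $H_m=\sum_{j=1}^m 1/j$, and read $O(\log^*k)$ as $O(1+\log^*k)$.

**Problem Statement.** Each operation that completes returns WIN or LOSE. The algorithm is *linearizable* if, in every execution, the completed operations and some of the pending ones can be ordered so that:

1. the first wins and all others lose, where a pending operation may be assigned either result;
2. an operation that returned before another was invoked precedes it.

## 3 The Leader Election Algorithm

We first describe the algorithm and prove the properties that hold in every execution. We then analyze the coins of one round, and finally sum over rounds.

### 3.1 The Election Loop

There are two kinds of facts. The fact $\mathsf{in}(i,r)$ says that processor $i$ has entered round $r$. The fact $\mathsf{out}(i,r)$ says that it has flipped tails in round $r$. For a set $V$ of facts, let
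$$\mathrm{In}_r(V)=\{j:\mathsf{in}(j,r)\in V\},\qquad \mathrm{Out}_r(V)=\{j:\mathsf{out}(j,r)\in V\}.$$
The algorithm appears in Figure 1. A processor *enters* round $r$ when it creates its fact $\mathsf{in}(i,r)$ on line 2. The *bias* of a coin is its probability of heads.

```
procedure post(f)
      add f to K
      communicate; communicate
      V ← a copy of K
      communicate
      return V

procedure LeaderElect(i)
 1    for r = 0, 1, 2, ... do
 2        V ← post(in(i,r))
 3        if In_{r+1}(V) ≠ ∅ then return LOSE
 4        if r ≥ 1 then
 5            if In_{r-1}(V) = {i} then return WIN
 6            flip a coin of bias 1/|In_r(V)|
 7            if tails then
 8                W ← post(out(i,r))
 9                if In_r(K) ⊈ Out_r(W) then return LOSE
```
*Figure 1: Code for processor $i$. Line 9 compares the current set $K$ with the earlier copy $W$.*

**Claim 3.1.** *Suppose that $\mathsf{post}(f)$ returns $V$. Then:*

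*(a) $V$ contains $f$ and every fact that became public no later than $f$;*

*(b) on return, every fact in $V$ is public;*

*(c) on return, $K$ contains every fact that was public when $V$ was copied.*

*Proof.* By Write, $f$ is public when the first call ends, so Read for the second call gives (a). Parts (b) and (c) are Write and Read for the third call. ∎

Let $N_r$ be the number of processors that ever enter round $r$, so that $k\ge N_0\ge N_1\ge\cdots$. For $r\ge1$, let $\tau_r$ be the first moment at which some fact $\mathsf{in}(\cdot,r)$ is public. Define
$$A_r=\{j:\ \mathsf{in}(j,r-1)\text{ is public at }\tau_r\},\qquad a_r=|A_r|.$$
If there is no such moment, put $\tau_r=\infty$ and $A_r=\emptyset$. Note that $\tau_1\le\tau_2\le\cdots$, and that every coin of round $r$ is flipped after $\tau_r$. The next claim therefore limits the contenders of a round before the adversary sees any of its coins.

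**Claim 3.2.** *If $r\ge1$ and $\tau_r<\infty$, then only members of $A_r$ ever enter round $r$.*

*Proof.* Let $j\notin A_r$. Then $\mathsf{in}(j,r-1)$ becomes public after $\tau_r$, if at all. If $j$ completes line 2 of round $r-1$, its set $V$ contains a fact $\mathsf{in}(\cdot,r)$ by Claim 3.1(a). Hence $j$ does not pass line 3. ∎

If $\tau_r=\infty$, nobody completes line 2 of round $r$, and so $N_{r+1}=0$. Also, every member of $A_{r+2}$ has entered round $r+1$. Hence, for all $r\ge1$,
$$a_{r+2}\le N_{r+1}\le a_r. \tag{3.1}$$

**Lemma 3.3.** *The algorithm is linearizable.*

*Proof.* *At most one processor wins.* Let $r$ be the smallest round in which some processor wins, and let $p$ win there. The fact $\mathsf{in}(p,r)$ became public no earlier than $\tau_r$. By Claim 3.1(a), $p$'s set $V$ satisfies $A_r\subseteq \mathrm{In}_{r-1}(V)=\{p\}$. By Claim 3.2 no other processor enters round $r$, so no other processor wins.

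*If some processors enter round 1, they do not all lose.* Suppose they do. Let $r\ge1$ be the largest round entered, and let $S$ be the set of processors that enter it. No fact $\mathsf{in}(\cdot,r+1)$ exists, so all of $S$ lose on line 9. Take a member of $S$ whose fact $\mathsf{out}(\cdot,r)$ became public last. By Claim 3.1(a) it has $\mathrm{Out}_r(W)=S\supseteq\mathrm{In}_r(K)$. It therefore passes line 9, a contradiction.

*The order.* If no operation returns, there is nothing to prove. A processor that returns has obtained from $\mathsf{post}$ a set containing a fact $\mathsf{in}(\cdot,1)$: either its own, or one that made it lose in round $0$. By Claim 3.1(b), $\tau_1$ is finite and every return comes after $\tau_1$.

Let $w$ be the winner if there is one. Otherwise, by the second step, some processor enters round 1 and does not return. Call it $w$ and assign it WIN. In both cases $w\in A_1$ by Claim 3.2, so $w$ was invoked by $\tau_1$, before any operation returned. Put $w$ first, followed by the other completed operations in order of return. This order satisfies both requirements. ∎

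### 3.2 Harmonic Coins

List the coin flips of round $r$ in the order in which they occur. Call the round *wasted* if this list begins with a run of tails whose biases sum to at least $1$.

**Claim 3.4.** *If a processor flips tails in round $r$ and enters round $r+1$, then round $r$ is wasted.*

*Proof.* Let $q$ be such a processor, and let $K$ and $W$ be its sets on line 9. Put $Q=\mathrm{Out}_r(W)$. Then $q\in Q$, and $\mathrm{In}_r(K)\subseteq Q$ because $q$ passes line 9. Let $\theta$ be the moment at which $W$ was copied. Every member of $Q$ flipped tails in round $r$ before $\theta$.

Conversely, let $j$ be any processor that flipped in round $r$ before $\theta$, and let $V_j$ be its set from line 2. By Claim 3.1(b), all of $V_j$ was public before that flip. By Claim 3.1(c), $V_j\subseteq K$. Thus
$$j\in \mathrm{In}_r(V_j)\subseteq Q .$$
So the flips of round $r$ before $\theta$ are exactly the $|Q|$ tails of the members of $Q$, and each has bias at least $1/|Q|$. ∎

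**Lemma 3.5.** *Let $r,m\ge1$. Condition on any history that ends at $\tau_r$ and has $a_r\le m$. Then, with probability at least $1/8$,*
$$a_{r+2}<2H_m-1 .$$

*Proof.* By Claim 3.2, at most $m$ processors ever enter round $r$. None of them has flipped its coin for this round yet.

If $m=1$, a processor that reaches line 5 of round $r+1$ finds only itself in round $r$ and wins. So nobody enters round $r+2$, and $a_{r+2}=0<1$. Assume from now on that $m\ge2$.

*The round is wasted with probability at most $1/e$.* Consider any history after which at most $d$ more flips of round $r$ can occur. We show by induction on $d$ that, for every real $x$, these flips begin with a run of tails of total bias at least $x$ with probability at most $e^{-x}$.

This is trivial for $x\le0$. For $x>0$ the event requires another flip, which settles the case $d=0$. For $d>0$, condition on the history just before that flip, which fixes its bias $b$. By induction, the probability is at most
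$$(1-b)\,e^{-(x-b)}\le e^{-x}.$$
Taking $d=m$ and $x=1$ gives the bound.

*With probability at least $1/2$, fewer than $2H_m-1$ processors flip heads.* This time, order the processors by when their facts $\mathsf{in}(\cdot,r)$ become public, breaking ties by identifier. The first one, $u$, is determined by the history on which we conditioned. By Claim 3.1(a), if the $j$th one flips, it has $|\mathrm{In}_r(V)|\ge j$, so its bias is at most $1/j$.

Let $b_v$ be the bias used by processor $v$ in round $r$, or $0$ if $v$ does not flip in that round. Then $\sum_{v\ne u}b_v\le H_m-1$ in every execution. A bias is fixed before its coin is flipped, so $v$ flips heads with probability $\mathbb E[b_v]$. The number $Y$ of heads among processors other than $u$ therefore has $\mathbb E[Y]\le H_m-1$. By Markov's inequality, $Y<2(H_m-1)$ with probability at least $1/2$.

By a union bound, with probability at least $1/2-1/e>1/8$ the round is not wasted and $Y<2(H_m-1)$. In that case, (3.1) and Claim 3.4 give
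$$a_{r+2}\le N_{r+1}\le 1+Y<2H_m-1. \qquad ∎$$

### 3.3 Final Analysis

**Theorem 3.6** (cf. [AGV15, Theorem A.5]). *The algorithm of Figure 1 solves linearizable leader election in asynchronous message passing, against a strong adaptive adversary that crashes at most $\lceil n/2\rceil-1$ processors. With probability $1$, every non-faulty participant returns. With at most $k$ participants, the time complexity is $O(\log^*k)$ and the message complexity is $O(kn)$.*

*Proof.* Linearizability is Lemma 3.3.

Put $m_0=k$. While $m_j\ge1$, let $m_{j+1}$ be the largest integer strictly below $2H_{m_j}-1$. For every $m\ge1$,
$$1\le\ 2H_m-1=1+\sum_{i=2}^m\frac2i\ \le\min\{m,\ 1+2\ln m\}.$$
So the sequence decreases strictly until it reaches $m_J=0$. For $m\ge64$ we have $1+2\ln(1+2\ln m)\le\log_2 m$, which gives $J\le 2\log^*k+64$. Moreover, $\sum_j m_j\le k+m_1^2=O(k)$.

By (3.1), $k\ge a_1\ge a_3\ge a_5\ge\cdots$. For $0\le j<J$, let $T_j$ be the number of odd $r$ with $m_{j+1}<a_r\le m_j$. Each such $r$ has $\tau_r<\infty$, and whether $r$ is the $s$th of them is determined by the history up to $\tau_r$. Given that history, Lemma 3.5 shows that $a_{r+2}\le m_{j+1}$ with probability at least $1/8$, in which case $r$ is the last of them. Hence $\Pr[T_j>s]\le(7/8)^s$ for all integers $s\ge0$, and $\mathbb E[T_j]\le8$.

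Group the rounds after round $1$ into pairs $(r+1,r+2)$ with $r$ odd. By (3.1), at most $a_r$ processors enter each round of such a pair. Every odd $r$ with $a_r>0$ is counted by exactly one $T_j$. So, if $R$ is the number of rounds that anyone enters,
$$\mathbb E[R]\le 2+2\sum_{j<J}\mathbb E[T_j]\le 2+16J=O(\log^*k),$$
$$\mathbb E\Big[\sum_{r\ge0}N_r\Big]\le 2k+2\sum_{j<J}m_j\,\mathbb E[T_j]=O(k).$$

A processor calls $\mathsf{communicate}$ at most six times per round. No processor makes more than $6R$ calls, which gives the time bound. At most $12n\sum_r N_r$ messages are sent, which gives the message bound. Finally, $R$ is finite with probability $1$, and every call by a non-faulty processor returns. So with probability $1$ all non-faulty participants return. ∎

## 4 Discussion and Future Work

The $O(\log^*k)$ bound does not need rounds that leave few survivors on average. Rounds that succeed with constant probability are enough, and the bias $1/\ell$ provides them at every level of contention. We have not revisited the renaming algorithm or the message lower bound of [AGV15].

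As in that paper, the theorem counts messages and not bits. Each of our messages carries the sender's whole set of facts. An execution creates at most $2\sum_r N_r$ facts, which is $O(k)$ in expectation. It would be interesting to know whether an equally short analysis is possible with small messages, and whether constant expected time can be achieved in this model.
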